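\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On sparse supports and a converse to\\ Landau's eigenvalue theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phase transition of the eigenvalues of a time-frequency limiting operator is studied for arbitrary supports of finite measure in $\R^N$. Its width is defined as the error in Landau's eigenvalue count, averaged over the threshold, and is compared with the product $c$ of the measures of the supports. If both supports are sparse in every direction, at scales whose product is bounded, then for large $c$ the width is at least of order $c^{1-1/(2N)}\log c$. Arrays of vanishingly small cubes attain this order. The bound follows from a converse to Franceschetti's extension of Landau's theorem: as $c\to\infty$, a width $o(c^{1-1/(N+k+1)}\log c)$ forces the supports to be asymptotically invariant under translation by cut-and-project images of two ellipsoids that satisfy his scaling condition in dimension $N+k$. This threshold is sharp, logarithm included, for all $N\ge1$ and $k\ge0$.
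\end{abstract}

\section{Introduction}
Which pairs of supports give a signal space a well defined dimension? For signals observed on a set $P$ and with spectrum in a set $Q$, the question concerns the eigenvalues of the operator that limits first to one set and then to the other. Landau~\cite{landau} showed that when one set is dilated, these eigenvalues drop from near one to near zero at an index close to the product $c$ of the two measures. Franceschetti~\cite{fran}, in order to count the degrees of freedom of a wave crossing a cut-set, replaced the dilation by two linear maps subject to a joint growth condition. He left open the extension to non-linear scalings, in which the supports break up into many vanishingly small pieces while the whole phase transition survives.

We determine how far such an extension can go. Sparse supports can undergo the full transition, but the sharpest transition available to them in dimension $N$ is, in order of magnitude, that of a cube in dimension $2N$. This is one case of a general converse. Every transition whose averaged error saves a power of $c$ comes from Franceschetti's condition, possibly in a higher dimension, and the size of the error bounds the number of additional dimensions.

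Much is known in the direct sense. The second order term for dilated sets was found by Landau and Widom~\cite{lw} on the line and by Sobolev~\cite{sobolev} in higher dimensions. Non-asymptotic upper bounds are given in~\cite{mrs,kdl}. The closest work is that of Hughes, Israel and Mayeli~\cite{him}, who bound the same trace that we use in terms of fractional perimeters. These results start from the geometry of the boundaries and estimate the spectrum, whereas we start from the spectrum and assume no regularity. Arbitrary observation sets appear in the solution of the Donoho--Stark problem~\cite{as}, which concerns the largest eigenvalue when the band is an interval.

Several ingredients are borrowed. That periodic sets with dual periods give commuting projections is classical~\cite{bss,rt}, and our examples are finite, iterated versions of this fact. Similar combs and digit sets occur in quantum codes~\cite{gkp} and in the fractal uncertainty principle~\cite{dj}, and cut-and-project sets go back to Meyer~\cite{meyer}. The main external tool is a theorem of Tao and Vu on iterated sumsets~\cite{tv}. Applying sumset growth to the level sets of a subadditive function is an idea from Littlewood--Offord theory~\cite{halasz,nv}. We also use Poisson summation in the manner of Banaszczyk~\cite{ban}, and Bourgain's selection of a good radius~\cite{bourgain}.

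Section~\ref{sec:res} contains the statements. Section~\ref{sec:app} applies the converse to linear scalings, to sparse supports and to cut-sets, and Section~\ref{sec:conc} lists what remains open. The general theorems are proved in the Appendix.

\section{Statement of the results}\label{sec:res}
Throughout, $P,Q\subset\R^N$ are Borel sets of finite, positive Lebesgue measure $m(\cdot)$. We put $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$, which removes the factors $2\pi$ of~\cite{fran}. Let $\mathcal T_P$ multiply a function by $\one_P$, and let $\mathcal B_Q$ multiply its transform by $\one_Q$. The eigenvalues $\lambda_j$ of $\mathcal T_P\mathcal B_Q\mathcal T_P$ lie in $[0,1]$, and their sum is
\[
c=m(P)\,m(Q).
\]
Let $\cN(\epsilon)=\#\{j:\lambda_j\ge\epsilon\}$. The \emph{width} of the transition is
\begin{equation}
w=\int_0^1|\cN(\epsilon)-c|\,d\epsilon .
\end{equation}
This is the area between the plot of the ordered eigenvalues and a perfect step at $c$. A sequence of pairs $(P_n,Q_n)$ \emph{obeys Landau's law} if $\cN_n(\epsilon)/c_n\to1$ for every $0<\epsilon<1$. By Lemma~\ref{lem:trace} below, this is equivalent to $w_n=o(c_n)$.

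All matrices called $A$, $B$ or $M$ are invertible, and $U$ is the closed Euclidean unit ball of the space on which they act. For $d\times d$ matrices, the \emph{scaling condition}
\begin{equation}\label{eq:F}
B_n^TA_nU\to\R^d
\end{equation}
means that the least singular value $\sigma_n$ of $B_n^TA_n$ tends to infinity.

\begin{thm}[Franceschetti~\cite{fran}]\label{th:fran}
Let $P,Q$ be fixed sets with boundaries of measure zero. If \eqref{eq:F} holds with $d=N$, then $(A_nP,B_nQ)$ obeys Landau's law.
\end{thm}

For uniform dilations of sets of finite perimeter one has $w=O(c^{1-1/N}\log c)$, see~\cite{him}. We first give the corresponding result for sparse sets. Call a set \emph{$\rho$-sparse} if it contains at most half of the length of every line segment of length $\rho$. An example is a union of pieces of diameter at most $\rho/2$ at mutual distances greater than $\rho$.

\begin{thm}\label{th:sparse}
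(a) Let $\sigma\ge1$. If $P$ is $\rho$-sparse, $Q$ is $\rho'$-sparse, $\rho\rho'\le\sigma$ and $c\ge16^N$, then
\[
w\ge\kappa\,c^{1-1/(2N)}\log c ,
\]
where $\kappa>0$ depends only on $N$ and $\sigma$.

(b) For an integer $\tau\ge4\sqrt N$, the sets
\[
P=Q=\{0,1,\dots,\tau^2-1\}^N+[0,1/\tau)^N
\]
are $(2\sqrt N/\tau)$-sparse, and satisfy $c=\tau^{2N}$ and $w\le C_N\,c^{1-1/(2N)}\log c$.
\end{thm}

A bound on $\rho\rho'$ is needed in (a), since any bounded set is sparse at a large enough scale.

We now turn to the general statements. For $k\ge0$ and a matrix $A$ of size $N+k$, define the \emph{cell}
\begin{equation}
W(A)=\{x\in\R^N:(x,p)\in AU\text{ for some }p\in\Z^k\}.
\end{equation}
It is obtained by cutting the ellipsoid $AU$ with $\R^N\times\Z^k$ and projecting to $\R^N$. For $k=0$ it is the ellipsoid itself, while for $k\ge1$ it may consist of many small pieces. The fraction of $P$ lost in a translation by $t$ is
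\[
\psi_P(t)=m\big(P\setminus(P+t)\big)/m(P).
\]
A sequence $(P_n,Q_n)$ has \emph{rank at most $k$} if there are matrices satisfying \eqref{eq:F} with $d=N+k$ such that
\begin{equation}\label{eq:rank}
\sup_{W(A_n)}\psi_{P_n}\to0,\qquad \sup_{W(B_n)}\psi_{Q_n}\to0 .
\end{equation}
Its \emph{rank} is the least such $k$, or infinity if there is none. The sequences of Theorem~\ref{th:fran} have rank zero, as one sees by using $\sigma_n^{-1/3}A_n$ and $\sigma_n^{-1/3}B_n$ in \eqref{eq:rank}.

For a single pair and $\sigma\ge1$, define the \emph{defect}
\begin{equation}
\eta_{k,\sigma}=\inf_{A,B}\ \max\Big\{\sup_{W(A)}\psi_P,\ \sup_{W(B)}\psi_Q\Big\}\in[0,1],
\end{equation}
where $A,B$ have size $N+k$ and $B^TAU\supset\sigma U$. The defect is symmetric in $P$ and $Q$, because $B^TA$ and $A^TB$ have the same singular values. It is non-increasing in $k$, because appending a diagonal entry to a matrix does not change its cell. By a diagonal argument, a sequence has rank at most $k$ if and only if $\eta_{k,\sigma}\to0$ along it for every $\sigma$.

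The direct theorem holds in every rank.

\begin{thm}\label{th:direct}
There is $\sigma_0=\sigma_0(N+k)$ such that $w\le6c\,\eta_{k,\sigma}$ for $\sigma\ge\sigma_0$. Hence every sequence of finite rank obeys Landau's law. Moreover, if \eqref{eq:F} holds with $d=N+k$, then for suitable $r_n,r_n'\in[1,2]$ the sequence $(W(r_nA_n),W(r_n'B_n))$ has rank at most $k$.
\end{thm}

Our main result is the converse, together with its sharpness.

\begin{thm}\label{th:main}
Let $k\ge0$, $\sigma\ge1$ and $D=N+k+1$. There is $\kappa=\kappa(N,k,\sigma)>0$ such that every pair whose defect $\eta=\eta_{k,\sigma}$ satisfies $c\eta^{2N}\ge1$ has
\begin{equation}\label{eq:main}
w\ge\kappa\,\eta^{2(k+1)/D}\,c^{1-1/D}\log(c\eta^{2N}).
\end{equation}
\end{thm}

\begin{thm}\label{th:ex}
Let $k\ge0$ and $D=N+k+1$. For every integer $\tau\ge2$ there is a finite union of boxes $P=Q\subset\R^N$ with $c=\tau^D$, with $\eta_{k,\sigma}=1$ for all $\sigma\ge1$, and with
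\[
w\le C_D\,c^{1-1/D}\log c .
\]
As $\tau\to\infty$, these pairs form a sequence of rank exactly $k+1$.
\end{thm}

\begin{cor}\label{cor}
(a) If $c_n\to\infty$ and
\[
w_n=o\big(c_n^{1-1/(N+k+1)}\log c_n\big),
\]
then the rank is at most $k$. For no $N$ and $k$ can $o$ be replaced by $O$.

(b) If $c_n\to\infty$ and $w_n=O(c_n^{1-\alpha})$ for some $\alpha>0$, then the rank is finite. For any function $\alpha(c)$ tending to zero as $c\to\infty$, some sequence of infinite rank obeys Landau's law with $w_n\le c_n^{1-\alpha(c_n)}$.
\end{cor}

\begin{proof}
In (a), a subsequence on which some $\eta_{k,\sigma}$ stays away from zero would contradict \eqref{eq:main}. Sharpness is Theorem~\ref{th:ex}. The first claim of (b) follows by taking $N+k+1>1/\alpha$. For the second, let the $n$-th pair be that of Theorem~\ref{th:ex} with $k=n$, and with $\tau$ so large that $c\ge n$ and $w/c\le\min\{1/n,c^{-\alpha(c)}\}$. This pair has $\eta_{k,1}=1$ for all $k\le n$.
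\end{proof}

\section{Application of the results}\label{sec:app}

\subsection{The range of linear scalings}
Rank zero has a concrete description. A \emph{tile} of an $N\times N$ matrix $A$ is a set $A(z+[0,1)^N)$ with $z\in\Z^N$.

\begin{prop}\label{prop:tiles}
A sequence has rank zero if and only if there are $A_n,B_n$ satisfying \eqref{eq:F} with $d=N$ such that $P_n$ and $Q_n$ differ from unions of tiles of $A_n$ and of $B_n$ by sets of measure $o(m(P_n))$ and $o(m(Q_n))$, respectively.
\end{prop}

\begin{proof}
A union $P'$ of tiles of $A$ satisfies $\psi_{P'}(At)\le|t|_1$, where $|\cdot|_1$ is the $\ell^1$ norm. A perturbation of relative measure $o(1)$ changes $\psi_{P'}$ by $o(1)$, uniformly. Thus the tile condition gives \eqref{eq:rank} for $\sigma_n^{-1/3}A_n$ and $\sigma_n^{-1/3}B_n$.

Conversely, suppose that $\psi_P\le\eta$ on $AU$, and choose coordinates in which $A/\sqrt N$ is the identity. Let $\theta_z=m(P\cap(z+[0,1)^N))$. The union of the cubes with $\theta_z>1/2$ differs from $P$ by a set of measure at most
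\[
2\sum_z\theta_z(1-\theta_z)\le2m(P)\int_{[-1,1]^N}\psi_P\le2^{N+1}\eta\,m(P).
\]
The same argument applies to $Q$.
\end{proof}

By Corollary~\ref{cor}, if $c_n\to\infty$ and $w_n=o(c_n^{N/(N+1)}\log c_n)$, the supports are essentially unions of tiles to which Theorem~\ref{th:fran} applies. On the line, a width $o(\sqrt c\log c)$ makes them essentially unions of intervals of lengths $a_n$ and $b_n$ with $a_nb_n\to\infty$.

\subsection{Sparse supports}
Sparsity in all directions requires at least $N$ additional dimensions, which explains the exponent in Theorem~\ref{th:sparse}.

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
For (a), by Theorem~\ref{th:main} with $k=N-1$ and $D=2N$, it is enough to show $\eta_{N-1,\sigma}\ge1/2$. Suppose instead that $A,B$ have size $2N-1$, that $BU\supset\sigma A^{-T}U$, and that $\psi_P<1/2$ on $W(A)$ and $\psi_Q<1/2$ on $W(B)$.

For every unit vector $e$, sparsity and Fubini's theorem give $\rho^{-1}\int_0^\rho\psi_P(se)\,ds\ge1/2$. Hence $(\rho e,0)\notin AU$, and likewise $(\rho'e,0)\notin BU$. For non-zero $x,\xi\in\R^N$ it follows that
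\[
|x|<\rho\,|A^{-1}(x,0)|,\qquad \sigma|\xi|<\rho'\,|A^T(\xi,0)| .
\]
The last $N-1$ coordinates of $AA^T(\xi,0)$ are linear in $\xi\in\R^N$, so they vanish for some $\xi\ne0$. Write $AA^T(\xi,0)=(x,0)$ and $u=A^T(\xi,0)=A^{-1}(x,0)$. Then
\[
|u|^2=x\cdot\xi\le|x||\xi|<(\rho\rho'/\sigma)|u|^2\le|u|^2,
\]
a contradiction.

In (b), the cubes have diameter $\sqrt N/\tau\le1/4$ and mutual distances at least $3/4$, which gives sparsity. For $N=1$ the set is the one built in Appendix~\ref{app:ex} with $k=0$ and $L=\tau^2$, and \eqref{eq:exwidth} gives $\sum\lambda_j^2/c\ge1-C\tau^{-1}\log\tau$. This ratio is multiplicative under Cartesian products. Lemma~\ref{lem:trace} therefore gives $w\le2NCc\,\tau^{-1}\log\tau$ in dimension $N$.
\end{proof}

\subsection{Degrees of freedom on a cut-set}
In the model of~\cite{fran}, angles are treated as real variables. The space-time field on a circular cut-set has $N=2$, and on a spherical one it has $N=3$. Unless $\epsilon$ is an eigenvalue, $\cN(\epsilon)$ is the number of degrees of freedom at accuracy $\sqrt\epsilon$. The spectral support is a linear image of a fixed set. In that case no new transition can be produced by thinning the observation set alone.

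\begin{prop}
Let $Q_n=B_nQ$ with $Q$ fixed, and let $P_n$ be arbitrary. The sequence obeys Landau's law if and only if it has rank zero.
\end{prop}

\begin{proof}
One direction is Theorem~\ref{th:direct}. For the other, put $\psi_n(t)=\psi_{P_n}(B_n^{-T}t)$. Lemma~\ref{lem:trace} and a change of variable give $\int\psi_n|\hat\one_Q|^2\to0$. Since $|\hat\one_Q|$ is bounded below on some ball $2rU$, we get $\int_{2rU}\psi_n\to0$. Averaging $\psi_n(t)\le\psi_n(t-y)+\psi_n(y)$ over $y\in rU$ shows that $\psi_n\to0$ uniformly on $rU$. By subadditivity the same holds on every ball, and hence on $R_n^2U$ for some $R_n\to\infty$. The matrices $R_n^2B_n^{-T}$ and $R_n^{-1}B_n$ satisfy \eqref{eq:F} and \eqref{eq:rank}.
\end{proof}

If both supports may be designed, the relevant widths have the form $c^\gamma\log c$, with the following exponents.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $N=1$ & $N=2$ & $N=3$\\ \hline
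dilated boxes & $0$ & $1/2$ & $2/3$\\
best of positive rank & $1/2$ & $2/3$ & $3/4$\\
best sparse, as in Theorem~\ref{th:sparse} & $1/2$ & $3/4$ & $5/6$\\ \hline
\end{tabular}
\end{center}
In the second row the lower bound holds along a subsequence.

\section{Concluding remarks}\label{sec:conc}
The scaling condition \eqref{eq:F} was introduced as a sufficient condition for linear images of fixed sets. Once additional dimensions are allowed, it accounts for every phase transition whose width saves a power of $c$. Each additional dimension that is needed raises the best possible width to that of a cube of the next dimension.

Our lower bounds concern the error averaged over $\epsilon$. They produce a threshold at which the error is large, but we do not prove a bound at a prescribed threshold. We also do not claim that the power of $\eta$ in \eqref{eq:main} is optimal, and the constants inherit from~\cite{tv} a poor dependence on $N+k$. A better dependence would help to describe the sequences of infinite rank.

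\appendix

\subsection{Preliminaries}
Since $\psi_P(t)=\|\one_P-\one_{P+t}\|_1/(2m(P))$, the function $\psi_P$ is even, continuous and subadditive. It tends to one at infinity, so it vanishes only at the origin. Also, $\int(1-\psi_P)=m(P)$. The function $\nu_Q=|\hat\one_Q|^2/m(Q)$ is an even probability density bounded by $m(Q)$, and we use the same symbol for the measure it defines. Plancherel's theorem gives
\begin{equation}\label{eq:cos}
\psi_Q(\xi)=\int(1-\cos2\pi t\cdot\xi)\,\nu_Q(t)\,dt .
\end{equation}
Put $\delta=c^{-1}\sum_j\lambda_j(1-\lambda_j)$. The next lemma is Landau's trace argument~\cite{landau}; see also~\cite{fran,him}.

\begin{lem}\label{lem:trace}
We have $\delta=\int\psi_P\nu_Q=\int\psi_Q\nu_P>0$ and $c\delta\le w\le2c\delta$. A sequence obeys Landau's law if and only if $\delta_n\to0$.
\end{lem}

\begin{proof}
The squared Hilbert--Schmidt norm of the operator is
\[
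\sum_j\lambda_j^2=\int_P\!\int_P|\hat\one_Q(x-y)|^2dx\,dy=c\int(1-\psi_P)\nu_Q .
\]
This gives the first identity, and \eqref{eq:cos} gives the second. Next,
\[
c\delta=\int_0^1(\cN(\epsilon)-c)(1-2\epsilon)\,d\epsilon\le w .
\]
In the other direction, $|\cN(\epsilon)-c|\le\sum_j|\one_{\{\lambda_j\ge\epsilon\}}-\lambda_j|$. The $j$-th term has integral $2\lambda_j(1-\lambda_j)$ and is at most $\lambda_j(1-\lambda_j)/\min\{\epsilon,1-\epsilon\}$. Thus $w\le2c\delta$, and $\delta_n\to0$ implies Landau's law. The reverse implication follows from $1-\delta\ge\epsilon^2\cN(\epsilon)/c$ with $\epsilon$ close to one.
\end{proof}

We write $l*E=E+\dots+E$ for the $l$-fold sumset. For a matrix $A$ of size $d=N+k$ we put
\[
\|x\|_A=\min_{p\in\Z^k}|A^{-1}(x,p)|,
\]
so that $W(RA)=\{x:\|x\|_A\le R\}$ and $l*W(A)\subset W(lA)$. Cells grow at most like balls of dimension $d$:
\begin{equation}\label{eq:cover}
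m(W(RA))\le(2R+1)^d\,m(W(A)).
\end{equation}
Indeed, take a maximal subset of $RU\cap A^{-1}(\R^N\times\Z^k)$ with mutual distances greater than one. By volume comparison it has at most $(2R+1)^d$ points. By maximality, the corresponding translates of $W(A)$ cover $W(RA)$.

\subsection{Proof of Theorem~\ref{th:direct}}
\begin{lem}\label{lem:poisson}
There are $\sigma_0\ge1$ and $\kappa_0>0$, depending only on $d$, such that for every $B$ of size $d$ and every $Q$,
\begin{gather}
\nu_Q\{t:\|t\|_{B^{-T}}>\sigma_0\}\le2\sup_{W(B)}\psi_Q,\label{eq:tail}\\
m(W(B))\,m(W(B^{-T}))\ge\kappa_0.\label{eq:mahler}
\end{gather}
\end{lem}

\begin{proof}
Fix a smooth even $g\ge0$ supported in $U\subset\R^d$, with $\int g=1$ and $\hat g\ge0$. Then $\hat g\ge1/2$ on $U/6$. Let $K(\xi)$ be the probability density proportional to $\sum_pg(B^{-1}(\xi,p))$. It is even and supported in $W(B)$. Poisson summation in $p$ yields
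\[
\hat K(t)=\frac{\sum_p\hat g(B^T(t,p))}{\sum_p\hat g(B^T(0,p))}.
\]
Let $q\ge1$ be the number of points of $\Lambda=B^T(\{0\}\times\Z^k)$ in $U/6$. The denominator is at least $q/2$. The numerator is a sum over a coset of $\Lambda$, all of whose points have length at least $\|t\|_{B^{-T}}$. Partition $\R^d$ into cubes of diameter $1/6$. Each cube contains at most $q$ points of the coset, so the rapid decay of $\hat g$ gives
\[
0\le\hat K(t)\le C_d\,(1+\|t\|_{B^{-T}})^{-d}.
\]
Choose $\sigma_0$ so that the right side is at most $1/2$ when $\|t\|_{B^{-T}}>\sigma_0$. Then \eqref{eq:tail} follows from $\hat K\le1$ and the identity $\int(1-\hat K)\nu_Q=\int K\psi_Q$, which is a consequence of \eqref{eq:cos}. Finally, the Cauchy--Schwarz inequality and \eqref{eq:cover}, applied with dyadic $R$, give
\[
m(W(B))^{-1}\le\int K^2=\int\hat K^2\le C_d'\,m(W(B^{-T})).\qedhere
\]
\end{proof}

If $B^TAU\supset\sigma_0U$, then $W(A)\supset W(\sigma_0B^{-T})$. Splitting the integral $\delta=\int\psi_P\nu_Q$ at this set and using \eqref{eq:tail}, we obtain
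\[
\delta\le\sup_{W(A)}\psi_P+2\sup_{W(B)}\psi_Q .
\]
Hence $w\le2c\delta\le6c\,\eta_{k,\sigma}$ for $\sigma\ge\sigma_0$.

For the last assertion, let $j\ge1$ be an integer. Since $m(W(2A))\le5^dm(W(A))$, one of the radii $r=1+i/j$, $1\le i\le j$, satisfies
\[
m\big(W((r-1/j)A)\big)\ge5^{-d/j}\,m(W(rA)).
\]
For this radius, $\psi_{W(rA)}\le1-5^{-d/j}$ on $W(A/j)$. Apply this to $A_n$ and $B_n$ with $j=\lceil\sigma_n^{1/3}\rceil$. The matrices $A_n/j$ and $B_n/j$ satisfy \eqref{eq:F} and \eqref{eq:rank}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}
The argument has two steps. First, a large defect forces the level sets of $\psi_P$ and $\psi_Q$ to shrink like balls of dimension $D$ rather than $N$. Second, an uncertainty inequality converts this into a contribution to $\delta$ at each of logarithmically many scales.

For $0<s\le1/2$ let
\[
S_P(s)=\{t:\psi_P(t)<s\},\qquad v_P(s)=m(S_P(s)),
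\]
and similarly for $Q$. These sets are bounded, open, symmetric neighborhoods of the origin. For a positive integer $j$ with $js\le1/2$, the dilate $jS_P(s)$ lies in $S_P(js)$, so
\begin{equation}\label{eq:dil}
v_P(js)\ge j^Nv_P(s).
\end{equation}
Since $\int(1-\psi_P)=m(P)$, we have $v_P(1/2)\le2m(P)$. Taking $j=\lfloor1/(2s)\rfloor$ gives
\begin{equation}\label{eq:up}
v_P(s)\le2(4s)^Nm(P).
\end{equation}
If $\delta\le1/4$, Markov's inequality and $\nu_Q\le m(Q)$ give
\begin{equation}\label{eq:low}
v_P(2\delta)\ge1/(2m(Q)).
\end{equation}
Combining the last two bounds when $\delta\le1/4$, and trivially otherwise,
\begin{equation}\label{eq:crude}
\delta\ge c^{-1/N}/32\qquad\text{whenever }c\ge1 .
\end{equation}

We use the torsion-free case of \cite[Theorem~1.21]{tv}.

\smallskip
\noindent\textbf{Theorem (Tao and Vu).} \emph{For every integer $D\ge1$ there is an integer $H\ge1$ with the following property. Let $E$ be a finite non-empty subset of a torsion-free abelian group, let $l\ge1$ be an integer, and suppose that $H\,\#(l*E)\le l^D\,\#E$. Then there are group elements $x,x'$ and a progression
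\[
\Gamma=\Big\{\sum_{i=1}^{r}p_iy_i:\ p_i\in\Z,\ |p_i|\le L_i\Big\},\qquad r\le D-1,
\]
such that $x+\Gamma\subset l*E\subset x'+H*\Gamma$.}
\smallskip

Put $d=D-1=N+k$ and $C_1=4Hd$.

\begin{lem}\label{lem:cell}
Let $l\ge1$ be an integer with $2ls\le1/2$, and suppose that $C_1v_P(2ls)\le l^Dv_P(s)$. Then there is a matrix $M$ of size $d$ such that $S_P(s)\subset W(M)$, and $\psi_P\le C_1jls$ on $W(jM)$ for every integer $j\ge1$.
\end{lem}

\begin{proof}
For $h>0$ let $E_h=S_P(s)\cap h\Z^N$. The set $S_P(s)$ is open, and $l*E_h$ lies in the compact set $\{\psi_P\le ls\}\subset S_P(2ls)$. Therefore
\begin{gather*}
\liminf_{h\to0}h^N\#E_h\ge v_P(s),\\
\limsup_{h\to0}h^N\#(l*E_h)\le v_P(2ls).
\end{gather*}
As $C_1>H$, the theorem of Tao and Vu applies to $E_h$ for small $h$, and gives a progression $\Gamma_h$. Both $E_h$ and $\Gamma_h$ are symmetric and contain the origin. Taking differences in the two inclusions, we get
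\[
\Gamma_h\subset(2l)*E_h,\qquad E_h\subset(2H)*\Gamma_h .
\]
In particular $\psi_P\le2ls\le1/2$ on $\Gamma_h$, so the $\Gamma_h$ are uniformly bounded.

Allowing zero steps, write $\Gamma_h$ as a sum of exactly $d$ sets $\{py_i:|p|\le L_i\}$ with integers $L_i\ge1$. Pass to a sequence $h\to0$ along which each $L_iy_i$ converges, and each $L_i$ either is constant or tends to infinity. Each summand then converges in the Hausdorff metric to a finite arithmetic progression or to a segment. The sum $\Gamma$ of these limits satisfies
\begin{equation}\label{eq:Gamma}
\psi_P\le2ls\text{ on }\Gamma,\qquad S_P(s)\subset(2H)*\Gamma .
\end{equation}
Since $S_P(s)$ has positive measure, the segments span $\R^N$. There are thus at least $N$ segments and at most $k$ finite progressions. After relabeling, and adding zero steps if needed,
\[
\Gamma=Z+\Big\{\sum_{i=1}^kp_iy_i:\ p_i\in\Z,\ |p_i|\le L_i\Big\},
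\]
where $Z$ is a symmetric convex body. By John's theorem, $JU\subset Z\subset\sqrt N\,JU$ for some invertible $N\times N$ matrix $J$. On $\R^N\times\R^k$ define
\[
M_0(u,z)=\Big(Ju+\sum_{i}L_iz_iy_i,\ L_1z_1,\dots,L_kz_k\Big).
\]
Then $W(RM_0)$ consists of the points $Ju+\sum_ip_iy_i$ with $p\in\Z^k$ and $|u|^2+\sum_i(p_i/L_i)^2\le R^2$. For integers $j\ge1$ it follows that
\[
W(jM_0)\subset j*\Gamma\subset W(jdM_0).
\]
By \eqref{eq:Gamma} and subadditivity, $M=2HdM_0$ has both required properties.
\end{proof}

\begin{lem}\label{lem:dual}
If $S_P(s)\subset W(M)$, then $\psi_Q\le5\delta/s$ on $W(M^{-T}/4)$.
\end{lem}

\begin{proof}
Fix $\xi\in W(M^{-T}/4)$, and let $\theta(t)$ be the distance from $t\cdot\xi$ to the nearest integer. If $(t,p)=Mu$ and $(\xi,p')=M^{-T}u'/4$ with $u,u'\in U$ and $p,p'\in\Z^k$, then $t\cdot\xi+p\cdot p'=u\cdot u'/4$. Hence $\theta\le1/4$ on $S_P(s)$.

We claim that $\theta(t)\le\psi_P(t)/(2s)$ for all $t$. This is clear if $t=0$ or $\psi_P(t)\ge s$. Otherwise, let $j\ge1$ be the largest integer with $j\psi_P(t)<s$, so that $2j\psi_P(t)\ge s$. We have $\theta(it)\le1/4$ for $1\le i\le j$. If $2\le i\le j$ and $(i-1)\theta(t)\le1/4$, then $i\theta(t)\le1/2$, and therefore $i\theta(t)=\theta(it)\le1/4$. By induction $\theta(t)\le1/(4j)$, which proves the claim.

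Now $1-\cos2\pi\theta\le\pi^2\theta$ on $[0,1/2]$. By \eqref{eq:cos} and Lemma~\ref{lem:trace}, $\psi_Q(\xi)\le\pi^2\delta/(2s)\le5\delta/s$.
\end{proof}

\begin{lem}\label{lem:vol}
Let $\eta=\eta_{k,\sigma}>0$. There are $C_2,C_3\ge1$, depending only on $N,k,\sigma$, such that for $10\delta/\eta\le s\le\eta/C_2$,
\[
\frac{v_P(s)}{m(P)}\le\frac{C_3s^D}{\eta^{k+1}},\qquad \frac{v_Q(s)}{m(Q)}\le\frac{C_3s^D}{\eta^{k+1}}.
\]
\end{lem}

\begin{proof}
Let $C_2=8C_1\lceil\sigma\rceil$ and $l=\lfloor\eta/(C_2s)\rfloor$. Then $l\ge\eta/(2C_2s)$ and $2ls\le\eta/2$. Suppose that $C_1v_P(2ls)\le l^Dv_P(s)$. Take $M$ from Lemma~\ref{lem:cell}, and put $A=4\lceil\sigma\rceil M$ and $B=M^{-T}/4$. Then $B^TAU\supset\sigma U$ and $\psi_P\le\eta/2$ on $W(A)$. By Lemma~\ref{lem:dual}, also $\psi_Q\le\eta/2$ on $W(B)$. This contradicts the definition of $\eta$. Hence, using \eqref{eq:up},
\[
v_P(s)\le\frac{C_1}{l^D}v_P(\eta/2)\le2C_1\Big(\frac{2C_2s}{\eta}\Big)^D(2\eta)^Nm(P).
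\]
This is the first bound, since $D-N=k+1$. The second follows because $\delta$ and $\eta$ are symmetric in $P$ and $Q$.
\end{proof}

The contribution of the scale $s$ to $\delta$ is measured by
\[
G(s)=\int\min\{1,\psi_P(t)^2/s^2\}\,\nu_Q(t)\,dt .
\]
For $y\ge0$, the sum of $\min\{s,y^2/s\}$ over $s\in2^{\Z}$ is at most $4y$. Therefore
\begin{equation}\label{eq:sum}
\sum_{s\in2^{\Z}}s\,G(s)\le4\delta .
\end{equation}

\begin{lem}\label{lem:unc}
If $0<s,s'\le1/2$ and $v_P(s)v_Q(s')\le1/2$, then
\[
G(s)\ge\frac{s'}{8}\,\frac{v_P(s/2)}{v_P(s)} .
\]
\end{lem}

\begin{proof}
Let $\phi=\max\{0,1-\psi_P/s\}$ and $K=|\hat\phi|^2/\|\phi\|_2^2$. Then $K$ is a probability density, and $K\le\|\phi\|_1^2/\|\phi\|_2^2\le v_P(s)$. It gives mass at most $1/2$ to $S_Q(s')$, so $\int K\psi_Q\ge s'/2$. On the other hand, \eqref{eq:cos} and Plancherel's theorem give
\[
\int K\psi_Q=\int\frac{\|\phi(\cdot+t)-\phi\|_2^2}{2\|\phi\|_2^2}\,\nu_Q(t)\,dt .
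\]
By subadditivity, $|\phi(\cdot+t)-\phi|\le\min\{1,\psi_P(t)/s\}$. This difference vanishes outside a set of measure at most $2v_P(s)$. Since $\|\phi\|_2^2\ge v_P(s/2)/4$, the integral is at most $4G(s)v_P(s)/v_P(s/2)$.
\end{proof}

We can now prove the theorem. Put $X=(c\eta^{2N})^{1/D}\ge1$. Since $w\ge c\delta$ and $\eta^2/X=\eta^{2(k+1)/D}c^{-1/D}$, it suffices to show
\begin{equation}\label{eq:goal}
\delta\ge\kappa\,\eta^2X^{-1}\log X .
\end{equation}
As $c\ge1$, \eqref{eq:crude} gives $\delta\ge\eta^2X^{-D/N}/32$, which settles any bounded range of $X$. The case $\delta>\eta^2X^{-3/4}$ is also immediate. We may thus assume that $\delta\le\eta^2X^{-3/4}$, and that $X$ is sufficiently large in terms of $N,k,\sigma$.

Let $\mathcal S$ be the set of $s\in2^{\Z}$ with $\eta X^{-2/3}\le s\le\eta X^{-1/3}$. It has at least $\frac14\log_2X$ elements. For $s\in\mathcal S$ put
\[
s'=\frac{a\eta^2}{Xs},\qquad a=(2C_3^2)^{-1/D}.
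\]
Then $a\eta X^{-2/3}\le s'\le a\eta X^{-1/3}$, while $10\delta/\eta\le10\eta X^{-3/4}$. Both $s$ and $s'$ therefore lie in the range of Lemma~\ref{lem:vol}, and
\[
v_P(s)v_Q(s')\le C_3^2\,c\,(ss')^D\eta^{-2(k+1)}=C_3^2a^D=1/2 .
\]
Lemma~\ref{lem:unc} now gives
\begin{equation}\label{eq:scale}
s\,G(s)\ge\frac{a\eta^2}{8X}\,\frac{v_P(s/2)}{v_P(s)},\qquad s\in\mathcal S .
\end{equation}

It remains to control the last ratio at many scales. Let $s_-$ and $s_+$ be the smallest and largest elements of $\mathcal S$. By \eqref{eq:up}, $v_P(s_+)\le\eta^Nm(P)$. For $j=\lceil2/\eta\rceil$ we have $2\delta j\le6\eta X^{-3/4}\le s_-/2$, so \eqref{eq:dil} and \eqref{eq:low} give $v_P(s_-/2)\ge\eta^{-N}/m(Q)$. Thus
\[
\prod_{s\in\mathcal S}\frac{v_P(s)}{v_P(s/2)}=\frac{v_P(s_+)}{v_P(s_-/2)}\le c\eta^{2N}=X^D .
\]
Every factor is at least one, so at most $\frac18\log_2X$ factors exceed $2^{8D}$. At least $\frac18\log_2X$ scales remain. Summing \eqref{eq:scale} over them and using \eqref{eq:sum}, we obtain
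\[
4\delta\ge2^{-8D-6}\,a\,\eta^2X^{-1}\log_2X,
\]
which is \eqref{eq:goal}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:ex}}\label{app:ex}
\emph{Construction.} Put $r=k+1$, so that $D=N+r$. Let $L$ be a positive multiple of $\tau$, and let $b=L^2/\tau$, an integer with $b\ge L$. For $u=(u_0,\dots,u_r,u')\in\R^{r+1}\times\R^{N-1}$ define
\begin{gather*}
\Phi(u)=\Big(Lb^{-(r+1)/2}\sum_{j=0}^rb^ju_j,\ \sqrt\tau\,u'\Big)\in\R^N,\\
Au=(\Phi(u),Lu_1,\dots,Lu_r),\qquad B=\tau A^{-T}.
\end{gather*}
Let $\cG=A^{-1}(\R^N\times\Z^r)$, the group of those $u$ for which $Lu_1,\dots,Lu_r$ are integers. Let $\mu$ be the Haar measure on $\cG$ that corresponds under $A$ to Lebesgue measure times counting measure. On a Borel subset of $\cG$ where $\Phi$ is injective, $\Phi$ carries $\mu$ to $m$. Set
\[
P=Q=\Phi\big(\cG\cap[0,1)^D\big).
\]
By uniqueness of expansions in base $b$, this is a disjoint union of $L^r$ congruent boxes. Its measure is $\tau^{D/2}$, so $c=\tau^D$.

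\emph{Invariance.} A shift by $u\in\cG$ displaces at most a fraction $|u|_1$ of $\cG\cap[0,1)^D$. Hence $\psi_P(\Phi(u))\le|u|_1$, and
\begin{equation}\label{eq:lipA}
\psi_P(x)\le\sqrt D\,\|x\|_A .
\end{equation}
Next, for $\xi=(\xi_1,\xi')\in\R\times\R^{N-1}$ and $p\in\Z^r$ we have
\[
B^{-1}(\xi,p)=\big((L/\tau)(z_0,\dots,z_r),\ \xi'/\sqrt\tau\big),
\]
where $z_j=b^{j-(r+1)/2}\xi_1+p_j$ and $p_0=0$. Put $z_{r+1}=0$, and define $u$ by
\[
Lu_{r-j}=bz_j-z_{j+1}\quad(0\le j\le r),\qquad u'=\xi'/\sqrt\tau .
\]
For $j<r$ we have $Lu_{r-j}=bp_j-p_{j+1}\in\Z$, so $u\in\cG$. The sum defining $\Phi(u)$ telescopes, and gives $\Phi(u)=\xi$. Since $b/L=L/\tau$, we also have $|u|_1\le2|B^{-1}(\xi,p)|_1$. Thus
\begin{equation}\label{eq:lipB}
\psi_Q(\xi)\le2\sqrt D\,\|\xi\|_B .
\end{equation}
As $B^TA$ is $\tau$ times the identity, the matrices $\tau^{-1/3}A$ and $\tau^{-1/3}B$ show that the sequence has rank at most $r=k+1$.

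\emph{Width.} Apply \eqref{eq:tail} in dimension $D$ to $\theta B$, where $\theta>0$. Since $\|t\|_{(\theta B)^{-T}}=\theta\tau\|t\|_A$, the bound \eqref{eq:lipB} gives
\[
\nu_Q\{t:\|t\|_A>\sigma_0/(\theta\tau)\}\le4\sqrt D\,\theta .
\]
By \eqref{eq:lipA}, $\nu_Q\{\psi_P>s\}\le4D\sigma_0/(\tau s)$ for every $s>0$. Therefore, for every admissible $L$,
\begin{equation}\label{eq:exwidth}
\delta\le\int_0^1\min\Big\{1,\frac{4D\sigma_0}{\tau s}\Big\}ds\le C_D\,\frac{\log\tau}{\tau}.
\end{equation}
The bound on $w$ follows from Lemma~\ref{lem:trace}.

\emph{Defect.} We show that $\eta_{k,1}=1$ when $L$ is large in terms of $D$ and $\tau$. This implies $\eta_{k,\sigma}=1$ for all $\sigma\ge1$, and excludes rank at most $k$. Let $\kappa_0$ be the constant of Lemma~\ref{lem:poisson} in dimension $D-1$. Put $\alpha=\kappa_0(4\tau)^{-D}$ and $q=\lceil2/\alpha\rceil$. Choose an integer $j$ so large that
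\begin{equation}\label{eq:j}
j^D>(2l+1)^{D-1},\qquad\text{where }l=2qDj+1 .
\end{equation}
Then choose $L$ so large that $\alpha(L-1)\ge1$ and $2lL\le b-1$. The last inequality makes $\Phi$ injective on $\cG\cap[-l,l]^D$. Indeed, in the difference of two such points all digits $Lu_i$ have size at most $b-1$, so the highest non-zero integer digit cannot be cancelled by the lower ones.

Suppose that $\eta_{k,1}<1$. Then there are $A',B'$ of size $D-1$ with $A'U\supset B'^{-T}U$, such that $\psi_P<1$ on both $W(A')$ and $W(B')$. Both cells lie in $P-P=\Phi(\Omega)$, where $\Omega=\cG\cap(-1,1)^D$ and $\mu(\Omega)\le2^D\tau^{D/2}$. Let
\[
Y=\{u\in\Omega:\Phi(u)\in W(A')\}.
\]
This set is symmetric and contains the origin. By \eqref{eq:mahler},
\[
\mu(Y)=m(W(A'))\ge\kappa_0/\mu(\Omega)\ge\alpha\,\mu(\Omega).
\]

For each coordinate vector $e_i$, Fubini's theorem gives a line parallel to $e_i$ on which $Y$ occupies at least a fraction $\alpha$ of $\Omega$. This line contains two points of $Y$ at distance at least $\alpha$; for a discrete coordinate we use here $\alpha(L-1)\ge1$. Hence $a_ie_i\in2*Y$ for some $a_i\ge\alpha$. The $j^D$ sets
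\[
Y+q\sum_in_ia_ie_i,\qquad n\in\{1,\dots,j\}^D,
\]
are disjoint, because $qa_i\ge2$. They lie in $l*Y$, which $\Phi$ maps injectively into $W(lA')$. By \eqref{eq:cover} in dimension $D-1$,
\[
j^D\,m(W(A'))\le m(W(lA'))\le(2l+1)^{D-1}m(W(A')).
\]
This contradicts \eqref{eq:j}.\hfill$\square$

\end{document}
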